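# Efficient Reallocation of Indivisible Resources: Maximal Domains versus Largest Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the object reallocation problem with $n$ agents, pair-efficiency is equivalent to Pareto-efficiency on the single-peaked and the single-dipped domains. Neither domain can be enlarged, as a Cartesian product, without losing the equivalence. Each admits only $2^{n-1}$ of the $n!$ strict preferences.

How large can a Cartesian product domain with this equivalence be, if admissible preferences may differ across agents? We show that it is enough to restrict the first $\lceil\sqrt{2n}\rceil$ positions of each ranking, and that this number is optimal up to a constant factor.

Our main result is that the largest such domain contains a share $\exp(-n^{3/2+o(1)})$ of all profiles. The same estimate holds for the set of all profiles at which the equivalence holds. If trades among up to $k$ agents are allowed, for a fixed $k\ge 2$, the exponent $3/2$ becomes $1+1/k$.

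## 1 Introduction

In the *object reallocation problem* (Shapley and Scarf, 1974), $n$ agents with strict preferences exchange $n$ houses without money. An allocation is *Pareto-efficient* if no group of agents gains from trading, and *pair-efficient* if no two agents do. When the two notions coincide, every inefficiency can be detected and removed through bilateral exchanges.

Mandal (2025) shows that they coincide on the single-peaked domain and on the single-dipped domain. He also shows that both domains are maximal among Cartesian products: admitting one more preference for one agent destroys the equivalence. Finally, he observes that the equivalence does hold on some strict supersets that are not Cartesian products.

These results suggest that the equivalence requires structure throughout each agent's ranking. Both domains contain $2^{n(n-1)}$ profiles, which is a share $\exp(-(1+o(1))n^2\ln n)$ of all profiles.

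### 1.1 Our paper

A maximal domain need not be a largest one. How large can a Cartesian product domain with the equivalence be? How much more is gained by dropping the product form? We study these questions in Mandal's model, where each agent has her own set of admissible preferences.

Almost all of each ranking can be left unrestricted. We construct a domain that restricts only the first $\lceil\sqrt{2n}\rceil$ positions (Example 1), so every agent has $(n!)^{1-o(1)}$ admissible preferences. In this domain, a few widely accepted houses play the role of money.

Our main result (Theorem 1) shows that the construction is close to best possible. The largest domain contains a share $\exp(-n^{3/2+o(1)})$ of all profiles, and dropping the product form does not change the exponent $3/2$. The theorem also covers trades among at most $k$ agents for every fixed $k$, where the exponent is $1+1/k$. Our two bounds on the logarithm of the share differ by a factor of order $\ln n$.

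We then show that, for fixed $k$, the number of top positions that must be restricted has order exactly $n^{1/k}$ (Theorem 2). Lastly, we identify a sense in which the single-peaked domain is large. If every agent must be able to rank every house first, the equivalence of pair-efficiency and Pareto-efficiency leaves each agent at most exponentially many preferences (Proposition 1).

### 1.2 Related literature

Besides Mandal (2025), the closest papers are Damamme et al. (2015) and Beynier et al. (2021), who study improving swaps under single-peaked preferences. Beynier et al. prove equivalence and maximality results for that domain, and note that these do not characterize the domains with the equivalence. Brandt and Wilczynski (2024) study the complexity of deciding whether swaps lead to a Pareto-efficient matching. We are not aware of earlier work on the largest size of such a domain.

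A second line of work derives Pareto-efficiency from pair-efficiency together with axioms on rules. Ekici (2024) uses strategy-proofness and individual rationality, and Goel and Tamura (2026) identify the common domains to which his characterization extends. Demeulemeester and Klaus (2026) use monotonicity. Our results concern allocations and use no such axioms.

With divisible goods, pairwise optimality implies Pareto-optimality, under regularity conditions, if some trader holds every good (Rader, 1968) or if everyone holds and values a common good (Feldman, 1973). Goldman and Starr (1982) consider trades in larger groups. Our constructions adapt Feldman's idea to a setting where nobody can hold money alongside another good. The scale $\sqrt n$ also appears in Pittel (2018), as the average rank in exchange-stable matchings under random preferences.

Our upper bound uses the supporting prices of the assignment problem (Koopmans and Beckmann, 1957). Proposition 1 combines the three-agent cycle in Mandal's maximality proof with a theorem of Raz (2000).

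### 1.3 Organization of the paper

Section 2 gives the definitions, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model

There are a set $A$ of $n\ge3$ *agents* and a set $H$ of $n$ *houses*. A **preference** is a strict ranking of $H$. A **profile** $P_A=(P_a)_{a\in A}$ lists one preference per agent. We write $r_a(h)$ for the position of $h$ in $P_a$, position $1$ being the best. An **allocation** is a bijection $\mu:A\to H$.

A **domain** is a Cartesian product $\mathcal P_A=\prod_{a\in A}\mathcal P_a$ of non-empty sets of preferences. The **share** of a set of profiles is its cardinality divided by $(n!)^n$.

### 2.2 Restrictions on domains: Depth and richness

The **depth** of a domain is the least $d\ge0$ with the following property: for each agent $a$, every preference that agrees in its first $d$ positions with a member of $\mathcal P_a$ also belongs to $\mathcal P_a$. In a domain of depth $d$, each agent has at least $(n-d)!$ admissible preferences. The share of the domain is therefore at least $n^{-dn}$.

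A domain is **minimally rich** if, for every agent and every house, the agent has an admissible preference that ranks this house first.

Given a linear ordering of the houses, a preference is **single-peaked** if houses become worse as one moves away from its best house in either direction. The single-peaked domain is minimally rich.

### 2.3 Efficiency axioms

Agent $a$ *envies* agent $b$ at $\mu$ if $\mu(b)\mathrel{P_a}\mu(a)$. An *improving cycle* is a directed cycle of the envy relation. For $k\ge2$, an allocation is **$k$-efficient** if it has no improving cycle with at most $k$ agents. It is **pair-efficient** if it is $2$-efficient, and **Pareto-efficient** if it has no improving cycle. Since preferences are strict, the last definition agrees with the usual one.

Let $\mathcal E_k$ be the set of profiles at which every $k$-efficient allocation is Pareto-efficient. A **$k$-equivalence domain** is a domain contained in $\mathcal E_k$.

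## 3 Results

### 3.1 Largest domain results

Our main result bounds the largest $k$-equivalence domain from below and the whole set $\mathcal E_k$ from above.

**Theorem 1.** *Fix $k\ge2$.*

*(i) For every $n$, there is a $k$-equivalence domain of depth less than $kn^{1/k}+1$. Its share is at least $\exp\big(-(kn^{1+1/k}+n)\ln n\big)$.*

*(ii) There is a constant $c_k>0$ such that, for all sufficiently large $n$, the share of $\mathcal E_k$ is at most $\exp\big(-c_k\,n^{1+1/k}\big)$.*

*Hence, as $n\to\infty$, both $\mathcal E_k$ and the largest $k$-equivalence domain have share $\exp\big(-n^{1+1/k+o(1)}\big)$.*

Appendix A contains the proof. For part (i), we place the agents at the leaves of a tree of height $k$ and the houses at its internal nodes. For part (ii), we start from an allocation that minimizes the sum of ranks. We then look for $k+2$ agents who can all be made worse off by a cyclic exchange that creates no short improving cycle. Supporting prices limit how many agents could take part in undoing such an exchange. This lets us find one at all but the stated share of profiles.

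For pair-efficiency, a simpler construction gives a better constant.

**Example 1.** Partition the agents into groups $A_1,\dots,A_s$ and the houses into neighborhoods $H_1,\dots,H_s$, with $|A_j|=|H_j|\ge1$. For each $j$, fix a house $w_j\in H_j$ and a linear ordering of $H_j\setminus\{w_j\}$. A preference is admissible for an agent in $A_j$ if it ranks, from the top:

1. the houses of $H_j\setminus\{w_j\}$, in a single-peaked way;
2. the house $w_j$;
3. the houses $w_1,\dots,w_{j-1}$, in this order;
4. all other houses, in any order.

Let $\mu$ be pair-efficient at an admissible profile. We show by induction that each group holds its own neighborhood. Suppose this is true of $A_1,\dots,A_{j-1}$, and remove these groups and their houses. Every remaining agent prefers $w_j$ to each other remaining house outside her own neighborhood.

Let $a\in A_l$ be the holder of $w_j$. If an agent $b\notin A_l$ held a house $h\in H_l$, then $a$ would prefer $h$ to $w_j$ and $b$ would prefer $w_j$ to $h$. This would contradict pair-efficiency, so $A_l$ holds all of $H_l$. Since $|A_l|=|H_l|$, it follows that $w_j\in H_l$. Thus $l=j$, which completes the induction.

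Consequently, envy occurs only within groups, and nobody envies the holder of any $w_j$. An improving cycle would lie among the holders of some $H_j\setminus\{w_j\}$. Their preferences over these houses are single-peaked, so pair-efficiency rules out such a cycle (Mandal, 2025, Theorem 1). The domain is therefore a $2$-equivalence domain.

Let $d=\lceil\sqrt{2n}\rceil$. Since $d(d+1)/2\ge n$, we can choose $|H_j|\le d-j+1$ for all $j$. The depth is then at most $d$. $\Diamond$

### 3.2 Depth and richness results

Can fewer positions be restricted? Let $d_k(n)$ be the least depth of a $k$-equivalence domain. The next result determines its order for each fixed $k$, with no logarithmic loss.

**Theorem 2.** *For all $n\ge3$ and $k\ge2$,*
$$\tfrac12 n^{1/k}-1<d_k(n)<kn^{1/k}+1 .$$
*Moreover, $d_2(n)\le\lceil\sqrt{2n}\rceil$.*

The proof is in Appendix B.

In Example 1, each agent's best house is known to lie in a small set. Some restriction on best houses is unavoidable in a domain of that size.

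**Proposition 1.** *There is an absolute constant $C$ such that, for $n\ge4$, every minimally rich $2$-equivalence domain satisfies $|\mathcal P_a|\le C^n$ for all $a\in A$.*

The proof is in Appendix C. The largest minimally rich $2$-equivalence domain thus has $2^{\Theta(n^2)}$ profiles, as the single-peaked domain does.

## 4 Concluding remarks

When admissible preferences may differ across agents, restrictions on about $\sqrt n$ top positions can make bilateral trade sufficient for Pareto-efficiency. Restrictions on $o(\sqrt n)$ top positions cannot.

Two questions remain open. We do not know whether the factor $\ln n$ in Theorem 1(i) is necessary. Nor do we know whether Example 1 has asymptotically the least depth, that is, whether $d_2(n)\sim\sqrt{2n}$.

## Appendix A Proof of Theorem 1

### Proof of part (i)

Let $g=\lceil n^{1/k}\rceil$. In the complete $g$-ary tree of height $k$, keep $n$ leaves and their ancestors, and identify these leaves with the agents. The *level* of a node is its distance from the root. Let $\kappa(v)$ be the number of children of an internal node $v$.

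Place $\kappa(v)$ houses at $v$ if $v$ is the root, and $\kappa(v)-1$ houses at every other internal node $v$. This uses exactly $n$ houses. For each node $u$ other than the root, the number of houses in the subtree of $u$ is one less than the number of agents in that subtree.

Fix a linear order on $H$ in which houses farther from the root come first. An agent's *list* consists of the houses at her ancestors, in this order. A preference is admissible for her if it begins with her list. Each list has at most $k(g-1)+1<kn^{1/k}+1$ houses, which gives the bounds on depth and share.

Let $\mu$ be $k$-efficient at an admissible profile. Call an agent a *stranger* if her house is not on her list.

**Claim A.1.** *There is no stranger.*

*Proof.* Suppose there is one. Call an internal node $v$ of level $l$ *exposed* if:

- (a) a stranger holds a house in the subtree of $v$;
- (b) no stranger holds a house placed at $v$; and
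- (c) there are $\kappa(v)$ agents in the subtree of $v$, each of whom holds a house placed at $v$ or at an ancestor of $v$, and each of whom can be reached from the holder of some root house by an envy path with at most $l$ edges.

The root is exposed, because its houses are on every list. Let $v$ be an exposed node of greatest level $l$.

We first find a child $u$ of $v$ whose subtree contains both a house held by a stranger and an agent $a$ from (c). Suppose two of the agents in (c) lie in the subtree of the same child $u$. Then the houses in that subtree outnumber its other agents, so one of these houses is held by an outside agent, who is a stranger. Otherwise, the subtree of every child contains exactly one agent from (c), and (a) and (b) provide $u$.

The subtree of $u$ contains a house, so $u$ is internal and $l+1\le k-1$. Agent $a$ envies the holder of every house at $u$. If one of these holders were a stranger, she would envy every holder of a root house. This would give a closed envy walk with at most $l+2\le k$ edges, contrary to $k$-efficiency.

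So (b) holds at $u$, and the $\kappa(u)-1$ holders of the houses at $u$ lie in the subtree of $u$. Together with $a$, they satisfy (c) at $u$. Hence $u$ is exposed, contradicting the choice of $v$. $\square$

By Claim A.1, every agent envies only holders of houses that precede her own in the fixed order. So there is no improving cycle, and part (i) follows.

### Proof of part (ii)

Whenever a reference allocation $\mu$ is fixed, we name each house after its holder, so that agent $i$ holds house $i$.

We begin with a way to produce inefficient $k$-efficient allocations. Let $T$ be a set of agents, and let $\pi$ be a permutation of $T$ consisting of a single cycle. A *shortcut* is a sequence $i,j_1,\dots,j_l$, with $1\le l\le k$, such that

- $i\in T$ and $j_l\in T\setminus\{i\}$;
- $j_1\mathrel{P_i}\pi(i)$; and
- each of $j_1,\dots,j_{l-1}$ envies her successor at $\mu$.

**Claim A.2.** *Suppose that $\mu$ is Pareto-efficient at $P_A$, that $|T|>k$, and that $i\mathrel{P_i}\pi(i)$ for all $i\in T$. If there is no shortcut, then $P_A\notin\mathcal E_k$.*

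*Proof.* Let $\nu$ give house $\pi(i)$ to each $i\in T$ and agree with $\mu$ elsewhere. Then $\mu$ Pareto-dominates $\nu$.

Suppose $\nu$ has an improving cycle with at most $k$ agents. The cycle contains some $i\in T$, because $\mu$ is Pareto-efficient. Follow it from $i$ to the next member $i'$ of $T$, possibly $i$ itself. Let $j_1,\dots,j_l=\pi(i')$ be the houses held at $\nu$ by the agents met after $i$. The agents met before $i'$ hold their own houses, so $i,j_1,\dots,j_l$ is a shortcut unless $j_l=i$. Hence $i'=\pi^{-1}(i)$.

Repeating the argument shows that the cycle contains all of $T$, which is impossible. Thus $\nu$ is $k$-efficient. $\square$

Now draw the profile uniformly at random, and let $n$ be sufficiently large. Put
$$m=\Big\lfloor\frac{n}{2k+4}\Big\rfloor,\quad \beta=\frac{m}{24(k+1)},\quad t=\lfloor\alpha n^{1/k}\rfloor,\quad \tau=\Big\lfloor\frac{t}{6k+12}\Big\rfloor,\quad \sigma=(4t)^k .$$
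Both $m$ and $\beta$ grow linearly in $n$. We can therefore fix $\alpha>0$, depending only on $k$, so small that
$$\sigma\le \frac{\beta m}{8n}\le\frac\beta8. \tag{A.1}$$

Call a probability *negligible* if it is at most $e^{-cnt}$ for some $c>0$ depending only on $k$. We must show that the probability of $\mathcal E_k$ is negligible. Since $t/\ln n\to\infty$, a negligible bound stays negligible when multiplied by $n^{2n}$. We use the following observation repeatedly.

> $(\ast)$ Suppose each of at most $n$ independent events has probability at most $e^{-ct}$. Then more than $m/8$ of them occur with probability at most $2^ne^{-ctm/8}$, which is negligible.

**Step 1: Prices.** Say that an allocation $\mu$ and prices $p:H\to\mathbb Z$ *support* a profile if
$$r_a(\mu(a))+p(\mu(a))\le r_a(h)+p(h)\qquad\text{for all }a\in A,\ h\in H. \tag{A.2}$$
Every profile has such a pair: take $\mu$ to minimize the sum of ranks, and take $p$ from an integral optimal dual solution of this assignment problem. By (A.2), prices differ by at most $n-1$, so we may take them in $\{0,\dots,n-1\}$.

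There are at most $n^{2n}$ such pairs. It therefore suffices to fix $(\mu,p)$ and to show, uniformly in $(\mu,p)$, that the probability of being supported by it and lying in $\mathcal E_k$ is negligible. We do not condition on being supported. Houses are named after their holders at $\mu$.

At a supported profile, (A.2) gives
$$1\le r_j(j)-r_j(h)\le p(h)-p(j)\qquad\text{whenever $j$ envies $h$ at $\mu$.} \tag{A.3}$$
In particular, $\mu$ is then Pareto-efficient.

Let $q$ be the $\lceil n/4\rceil$-th lowest price, counted with multiplicity, and define
$$N=\{i: p(i)\ge q\ \text{ and }\ r_i(i)+p(i)\le q+t\}.$$
Every $i\in N$ satisfies $r_i(i)\le t$ and $q\le p(i)<q+t$.

Fewer than $n/4$ houses have price below $q$, and at least $n/4$ have price at most $q$. At a supported profile, an agent with $r_i(i)+p(i)>q+t$ has no house of price at most $q$ in her first $t$ positions. The events of having no such house there are independent across agents, and each has probability at most $(3/4)^t$. By $(\ast)$, the probability that the profile is supported and $|N|<n/2$ is negligible.

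Reveal each agent's ranking down to and including her own house. This determines $N$, and we may assume $|N|\ge n/2$. The remaining parts of the rankings are independent and uniform. All estimates below are uniform in the revealed information.

**Step 2: Shadows.** Let $\Gamma$ be the directed graph with an edge from $j$ to $h$ whenever
$$1\le r_j(j)-r_j(h)\le3t\quad\text{and}\quad p(h)>p(j).$$
This graph is already determined, and its out-degrees are at most $3t$.

For $i\in N$ and a house $h$ with $r_i(h)\le2t$, define the *shadow* $S(i,h)$. It consists of the houses that $i$ ranks above $h$, together with all houses reachable from them by at most $k-1$ edges of $\Gamma$. Then
$$|S(i,h)|\le2t\sum_{l=0}^{k-1}(3t)^l\le\sigma .$$

Call a cyclic permutation $\pi$ of a set $T\subseteq N$ *clean* if $|T|>k$ and every $i\in T$ satisfies
$$r_i(i)<r_i(\pi(i))\le2t\quad\text{and}\quad S(i,\pi(i))\cap T\subseteq\{i\}.$$

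**Claim A.3.** *A supported profile with a clean permutation is not in $\mathcal E_k$.*

*Proof.* Suppose $i,j_1,\dots,j_l$ is a shortcut. Since $r_i(j_1)<2t$, (A.2) gives $p(j_1)>q-2t$. Also $p(j_l)<q+t$, because $j_l\in N$. By (A.3), prices rise along $j_1,\dots,j_l$, so each step raises the price by less than $3t$. By (A.3) again, each step is an edge of $\Gamma$.

Hence $j_l\in S(i,\pi(i))$, contrary to cleanness. So there is no shortcut, and Claim A.2 applies. $\square$

It remains to show that a clean permutation exists except with negligible probability.

**Step 3: Layers.** Choose disjoint *layers* $V_0,\dots,V_{k+1}\subseteq N$ of size $m$, where $V_{k+1}$ consists of $m$ highest-priced members of $N$. Write $V_{-1}=V_{k+1}$. The *hidden houses* of an agent $v\in V_s$ are the members of $V_{s-1}$ that she ranks below her own house.

Reveal the whole profile, except for how each agent's hidden houses are arranged among the positions they occupy. These arrangements are independent and uniform.

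Call an agent in a layer *active* if hidden houses occupy at least $\tau$ of the $t$ positions just below her own house. Given the information of Step 1, the number of such positions is hypergeometric with mean at least $t(m-t)/n\ge2\tau$. By the inequality of Hoeffding (1963), she is inactive with probability at most $e^{-2\tau^2/t}$, independently of the other agents. By $(\ast)$, we may assume that at most $m/8$ agents are inactive.

The *picks* of an active agent $v\in V_s$ are her $\tau$ best hidden houses. They lie in her first $2t$ positions. Suppose they are revealed one at a time from the top. The shadow $S$ of the next pick is known beforehand, since it depends only on $\Gamma$ and on the houses above that position. The pick is uniform on a set of at most $m$ houses that contains $V_{s-1}\setminus S$. Hence, conditionally on what has been revealed,
$$\Pr[\text{the next pick lies in }X]\ge |X|/m\qquad\text{for every }X\subseteq V_{s-1}\setminus S. \tag{A.4}$$

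For $u\in V_1\cup\dots\cup V_{k+1}$, let $D(u)=S(u,h)$, where $h$ is the house in her position $2t$. For $u\in V_0$, let $D(u)$ be the intersection of that shadow with $V_1\cup\dots\cup V_k$.

For $u\in V_0$, the set $D(u)$ is already determined. Indeed, her hidden houses lie in $V_{k+1}$. Edges of $\Gamma$ strictly raise prices, so no path leads from $V_{k+1}$ to another layer.

**Step 4: Routes.** A *route* from $v_s$ to the *endpoint* $v_0$ is a sequence of active agents $v_s,\dots,v_0$, with $v_l\in V_l$, such that for each $l=1,\dots,s$:

- (R1) $v_{l-1}$ is a pick of $v_l$;
- (R2) $S(v_l,v_{l-1})$ contains none of $v_0,\dots,v_{l-1}$; and
- (R3) $v_l\notin D(v_0)\cup\dots\cup D(v_{l-1})$.

A route *avoids* a set if none of its members lies in that set.

We reveal the arrangements of $V_1,V_2,\dots,V_{k+1}$, one layer at a time. Routes from $V_s$ are determined once layer $V_s$ is revealed. Put $f_s=\min\{(\tau/4)^s,\beta\}$.

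**Claim A.4.** *For each $s=0,\dots,k+1$, the following holds except with negligible probability. For every $U\subseteq H$ with $|U|\le3(k+1-s)\beta$, at least $m/2$ agents in $V_s$ each have routes avoiding $U$ to at least $f_s$ different endpoints.*

*Proof.* Every such $U$ has at most $m/8$ elements. For $s=0$, each active agent outside $U$ forms a route by herself, which proves the statement.

Let $s\ge1$. Condition on the layers revealed before $V_s$, assume the statement for $s-1$, and fix $U$. For $v\in V_s$, let
$$I(v)=\{u\in V_0\cup\dots\cup V_{s-1}: v\in D(u)\}.$$
These sets are already determined. By (A.1), their sizes sum to at most $n\sigma\le\beta m/8$. So at least $5m/8$ agents $v\in V_s$ are active, lie outside $U$, and satisfy $|I(v)|\le\beta$.

Reveal the picks of such a $v$ one at a time. Before each pick, let $S$ be its shadow. Let $R$ be the set of endpoints of the routes from $v$ that avoid $U$ and pass through an earlier pick. If $|R|\ge\beta$, call the next pick a *success* whatever it is. Otherwise, put
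$$U'=U\cup R\cup I(v)\cup S .$$
Then $|U'|\le|U|+3\beta$, so the statement for $s-1$ applies to $U'$. It gives a set $X\subseteq V_{s-1}$ of at least $m/2$ agents, each with routes avoiding $U'$ to at least $f_{s-1}$ endpoints. Call the pick a *success* if it lies in $X$. Since $X$ is disjoint from $S$, (A.4) shows that this has conditional probability at least $1/2$.

After a success of the second kind, put $v$ in front of each of these routes from the pick. The results are routes: (R2) holds because $S$ is avoided, and (R3) holds because $I(v)$ is avoided. They avoid $U$ and end outside $R$. So $R$ gains at least $f_{s-1}$ elements.

The number of successes stochastically dominates a binomial variable with parameters $\tau$ and $1/2$. It is therefore at least $\tau/4$, except with probability at most $e^{-\tau/8}$. When it is, $v$ reaches at least $\min\{\beta,(\tau/4)f_{s-1}\}\ge f_s$ endpoints.

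These events are independent across $v$. By $(\ast)$, at least $5m/8-m/8=m/2$ agents reach that many endpoints, except with negligible probability. A union bound over the at most $2^n$ sets $U$ completes the induction. $\square$

**Step 5: Closing a route.** Since $\tau^{k+1}$ has order $n^{1+1/k}$, we have $f_{k+1}=\beta$. For $z\in V_0$, let $X_z$ be the set of agents in $V_{k+1}$ with a route to $z$. This set is empty if $z$ is inactive. By Claim A.4 with $U=\emptyset$, we may assume that
$$\sum_{z\in V_0}|X_z|\ge m\beta/2 .$$

The arrangements of $V_0$ are still unrevealed. By (A.4), each pick of an active $z$ lies in $X_z$ and outside its own shadow with conditional probability at least $(|X_z|-\sigma)/m$. The probability that this happens for no pick of any $z$ is at most
$$\exp\Big(-\frac{\tau}{m}\sum_{z\in V_0}\max\{|X_z|-\sigma,0\}\Big)\le e^{-\tau(\beta/2-\sigma)}\le e^{-\tau\beta/4},$$
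which is negligible.

Otherwise there is a route $v_{k+1},\dots,v_0$ such that $v_{k+1}$ is a pick of $v_0$ and $v_{k+1}\notin S(v_0,v_{k+1})$. Define $\pi(v_l)=v_{l-1}$ for $l\ge1$, and $\pi(v_0)=v_{k+1}$. Each $\pi(v_l)$ is a pick of $v_l$, so the rank condition for cleanness holds. We check the shadows.

- For $l\ge1$, the shadow $S(v_l,v_{l-1})$ misses the members of lower index by (R2). It is contained in $D(v_l)$, so it misses those of higher index by (R3).
- The shadow $S(v_0,v_{k+1})$ misses $v_1,\dots,v_k$ by (R3), and it misses $v_{k+1}$ by the choice of the route.

So $\pi$ is clean. Together with Claim A.3, this proves part (ii). $\blacksquare$

## Appendix B Proof of Theorem 2

The upper bounds are given by Theorem 1(i) and Example 1. For the lower bound, consider a domain of depth $d$ with $n\ge2k(d+1)^k$. We show that it is not a $k$-equivalence domain.

Take an admissible profile and a Pareto-efficient allocation $\mu$, and name the houses after their holders. If an agent ranks her own house below position $d+1$, move it up to position $d+1$. The profile remains admissible. No new envy is created, so $\mu$ remains Pareto-efficient. Each agent now envies at most $d$ others.

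Let $S(i)$ consist of the first $d+1$ houses of agent $i$ and all houses reachable from them by at most $k-1$ envy edges. Then $i\in S(i)$ and
$$|S(i)|\le(d+1)(1+d+\dots+d^{k-1})\le(d+1)^k.$$
Join distinct agents $i$ and $j$ if $j\in S(i)$ or $i\in S(j)$. This graph has average degree $\delta\le2(d+1)^k-2$. By Turán's theorem, it has an independent set $T$ with $|T|\ge n/(\delta+1)>k$.

Let $\pi$ be a cyclic permutation of $T$. For $i\in T$, the house $\pi(i)$ is not among her first $d+1$ houses. Move it to position $d+2$. The profile remains admissible, and envy at $\mu$ is unchanged.

A shortcut starting at $i$ would end in $S(i)\cap(T\setminus\{i\})$, which is empty. By Claim A.2, the profile is not in $\mathcal E_k$.

Hence a $k$-equivalence domain of depth $d$ satisfies $n<2k(d+1)^k\le\big(2(d+1)\big)^k$, which is the lower bound. $\blacksquare$

## Appendix C Proof of Proposition 1

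Raz (2000) proves that there is an absolute constant $C$ with the following property: if a set of rankings of $n$ objects induces at most five of the six orders on every triple, then it has at most $C^n$ members. It thus suffices to show that no $\mathcal P_a$ induces all six orders on a triple $\{x,y,z\}$.

Suppose some $\mathcal P_a$ does. Divide the six orders into the classes
$$\{xyz,\ yzx,\ zxy\}\quad\text{and}\quad\{xzy,\ zyx,\ yxz\}.$$
By minimal richness, each agent's admissible preferences induce at least three orders on the triple, and hence two orders from one class. Since $n\ge4$, there are two agents other than $a$ for whom this is the same class. Choose preferences for them that induce different orders from that class, and choose a preference for $a$ that induces the third.

Give each of these three agents her second-best house in $\{x,y,z\}$. These three houses are distinct. Assign the other houses arbitrarily, and let each other agent rank her assigned house first, as minimal richness permits.

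The other agents envy nobody. Among the three chosen agents, the envy relation is exactly a cycle of length three. The allocation is therefore pair-efficient but not Pareto-efficient, a contradiction. $\blacksquare$
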